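\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Leray-Schauder mappings and linear encoders]{Leray-Schauder Mappings in $L^r$ Beat Linear Encoders Exactly When $r$ Is Finite and Not Even}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Leray-Schauder mapping encodes a function through its distances to $n$ fixed centers. We study the accuracy of this encoding on the unit ball of $W^{s,q}([0,1]^d)$, with $q\geq 2$ and $s>d/q$, when distances are taken in $L^r$ and the error in $L^p$, $p>q$. If $r$ is finite and not an even integer, the encoding beats every linear encoder by a power of $n$. For $p<q(1+s/d)$ it attains the order $n^{-s/d}$, which is optimal among all continuous encoders. If $r$ is an even integer or $r=\infty$, it has the same rate as linear encoders, up to a factor $n^{o(1)}$.
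\end{abstract}

\maketitle

\section{Introduction}

Many models in operator learning begin by replacing the input function with a vector of $n$ numbers. No later layer can restore what this encoder loses, so its accuracy limits the accuracy of the whole model. In the construction of Chen and Chen \cite{CC} and in DeepONet \cite{DeepONet} the numbers are point values, while other models use spectral or principal components. All these encoders are linear. Their contribution to the error is analyzed, for instance, in \cite{LMK,LiuShen}.

Zappala \cite{Z,Zproj} proposed a nonlinear alternative. His encoder is a Leray-Schauder mapping, which sees the input only through its distances to $n$ centers, and the centers are neural networks. The resulting model is a universal approximator. The proof takes the centers to form a net at the target accuracy $\epsilon$, and for a Sobolev ball of smoothness $s$ in $d$ variables this requires $\exp(c\epsilon^{-d/s})$ of them. Two questions are therefore left by \cite{Z}. The first is how many centers are really needed, since the number of basis networks is identified there as the main computational cost. The second, raised in \cite[Section~3]{Z}, is whether the model is equivalent to DeepONet.

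Approximation theory provides the benchmarks. Consider the unit ball of $W^{s,q}$, with error in $L^p$ and $2\leq q<p$. The best linear encoders, followed by arbitrary decoders, have error of order $n^{-s/d+1/q-1/p}$ \cite{Vyb}. The best continuous encoders have error of order $n^{-s/d}$ \cite{DHM,DKLT,Siegel}, which is attained by wavelet compression. Much less is known about classes of measurements between these two, see the survey \cite{KU}. Absolute values of linear functionals are treated in \cite{PSW}. Norms are mentioned as natural measurements in \cite{KNU}, but the results of \cite{KNU,Ullrich} concern arbitrary continuous functionals chosen adaptively. We know of no earlier determination of the rate for a fixed list of $L^r$ distances.

In this article we show that the answer depends on the arithmetic of $r$. If $r$ is finite and not an even integer, Leray-Schauder mappings beat all linear encoders by a power of $n$, for every $p>q$. For $p<q(1+s/d)$ they attain the optimal order $n^{-s/d}$, so the required number of centers is of order $\epsilon^{-d/s}$. If $r$ is even or infinite, no choice of centers improves the linear exponent. For example, on the unit ball of $H^2([0,1])$, with distances and error both in $L^p$, the exponent is $2$ for every $p\in(2,6)$ except $p=4$, where it is $7/4$. We also show that the model can always reproduce the functionals of DeepONet. In terms of the rate of the encoder, the two models are therefore equivalent exactly when $r$ is even or infinite.

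The upper bounds rest on the fact, due to Plotkin and Rudin \cite{Plotkin,Rudin}, that translates of $|\cdot|^r$ determine measures unless $r$ is even. This lets us compare the input with a cloud of random thresholds, much as one-bit sensors do \cite{WI}. We use far more than $n$ thresholds, but the graph of an input passes close to only $O(n)$ of them, so the outcomes can be compressed without loss. Related uses of narrow transition zones appear in \cite{Kolmogorov,LW}. The lower bounds are the harder part. They cannot follow from the Borsuk-Ulam theorem alone, since they are false for general continuous encoders. We construct a multiscale background on which polynomial measurements are nearly linear, hide a spike in it, and then make the measurements agree exactly.

Section~\ref{sec:construction} contains the main theorem and the proof of its upper bounds. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:algo} gives explicit centers for the $L^1$ distance and shows that finite precision suffices for them. In Section~\ref{sec:examples} we compare the rates in an example and say what remains open.

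\section{Theoretical Construction}\label{sec:construction}

Let $\Omega=[0,1]^d$. We write $X_r=L^r(\Omega)$ for $1\leq r<\infty$ and $X_\infty=C(\Omega)$. We call $r$ \emph{exceptional} if it is an even integer or $\infty$. Throughout, $2\leq q<p\leq\infty$ and $s>d/q$ is real. The set $\K$ is the closed unit ball of the Sobolev (or Sobolev-Slobodeckij) space $W^{s,q}(\Omega)$. It is compact in $C(\Omega)$. We put
\[
\sigma=\frac sd,\qquad \beta=\sigma-\frac1q,\qquad \gamma=\beta+\frac1p,\qquad p_*=q(1+\sigma),\qquad B=\max_{x\in\K}\|x\|_\infty .
\]
Positive constants $c,C$ depend only on $d,s,q,p,r$, and in Section~\ref{sec:lower} on a degree $D$.

We recall the model of \cite{Z}. Choose centers $g_1,\dots,g_n\in X_r$ and a radius $R$ such that the open balls of radius $R$ about the centers cover $\K$. Set
\[
\mu_i(x)=\max\{0,R-\|x-g_i\|_r\},\qquad \pi_i(x)=\frac{\mu_i(x)}{\sum_j\mu_j(x)} .
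\]
The \emph{Leray-Schauder mapping} is $x\mapsto\sum_i\pi_i(x)g_i$, and we identify it with its coordinate map $\pi=(\pi_1,\dots,\pi_n)$. The Leray-Schauder neural operator is $x\mapsto\sum_jf_j(\pi(x))h_j$, where $f$, the $g_i$ and the $h_j$ are neural networks. Activations are assumed continuous and not polynomial, so that networks are dense \cite{LLPS}.

For continuous maps $E:\K\to\R^n$ and $T:\K\to Y$, with $Y$ a Banach space, let
\[
\Delta_T(E)=\sup\{\|T(x)-T(y)\| : x,y\in\K,\ E(x)=E(y)\}.
\]
By compactness, for each $\eta>0$ there is $\tau>0$ such that
\begin{equation}\label{eq:compact}
|E(x)-E(y)|\leq\tau\quad\Longrightarrow\quad\|T(x)-T(y)\|\leq\Delta_T(E)+\eta\qquad(x,y\in\K).
\end{equation}
We write $\Delta_p$ when $T$ is the inclusion in $X_p$. The quantity we study is
\[
\lambda_n(r,p)=\inf\Delta_p(\pi),
\]
where $\pi$ runs over the Leray-Schauder mappings in $X_r$ with at most $n$ centers and any radius. The following lemma relates it to operator learning.

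\begin{lemma}\label{lem:decoder}
Let $T:\K\to Y$ be continuous, and let $\pi$ be a Leray-Schauder mapping with $n$ centers. No function of $\pi$ approximates $T$ on $\K$ with error less than $\Delta_T(\pi)/2$. Conversely, let $\eta>0$. There are a Leray-Schauder mapping $\tilde\pi$ whose $n$ centers are networks, a network $f$, and elements $h_j$ of any prescribed dense subset of $Y$, such that
\[
\Big\|T(x)-\sum_jf_j(\tilde\pi(x))h_j\Big\|\leq\Delta_T(\pi)+2\eta\qquad(x\in\K).
\]
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. For the second, take $\tau$ from \eqref{eq:compact} with $E=\pi$. Since $\sum_j\mu_j$ has a positive minimum on $\K$, replacing the centers by sufficiently close networks gives $|\tilde\pi-\pi|\leq\tau/3$ on $\K$. Cover $\tilde\pi(\K)$ by finitely many open balls of radius $\tau/3$ about points $\tilde\pi(x_j)$, and let $(f_j)$ be a subordinate partition of unity. If $f_j(\tilde\pi(x))>0$, then $|\pi(x)-\pi(x_j)|\leq\tau$. Hence $\sum_jf_j(\tilde\pi(x))T(x_j)$ is within $\Delta_T(\pi)+\eta$ of $T(x)$. It remains to approximate $(f_j)$ by a network and $T(x_j)$ by $h_j$.
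\end{proof}

Thus, up to a factor $2$, $\lambda_n(r,p)$ is the best error achievable with $n$ centers, in the worst case over operators that are $1$-Lipschitz for the $L^p$ norm. For comparison, the results quoted in the introduction \cite{Vyb,DHM,DKLT} state that, for $E:\K\to\R^n$,
\begin{equation}\label{eq:benchmarks}
\inf_{E\text{ linear}}\Delta_p(E)\asymp n^{-\gamma},\qquad\inf_{E\text{ continuous}}\Delta_p(E)\asymp n^{-\sigma}.
\end{equation}
The first order is attained by $n$ point values \cite{NT}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $2\leq q<p\leq\infty$, $s>d/q$, $1\leq r\leq\infty$ and $n\geq3$.
\begin{itemize}
\item[(i)] If $r$ is not exceptional and $p<p_*$, then
\[
c\,n^{-\sigma}\leq\lambda_n(r,p)\leq C\,n^{-\sigma}.
\]
\item[(ii)] If $r$ is not exceptional and $p\geq p_*$, then
\[
\lambda_n(r,p)\leq C\,n^{-\gamma p_*/(p_*-1)}(\log n)^2 .
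\]
\item[(iii)] If $r$ is exceptional, then
\[
c\,n^{-\gamma}e^{-C(\log\log n)^2}\leq\lambda_n(r,p)\leq C\,n^{-\gamma}.
\]
\end{itemize}
In particular, Leray-Schauder mappings improve on linear encoders by a power of $n$ if and only if $r$ is not exceptional.
\end{theorem}

The lower bound in (i) is contained in \eqref{eq:benchmarks}. For the upper bounds, we first determine some encoders that distances can imitate.

\begin{proposition}\label{prop:imitate}
Let $E:\K\to\R^k$ have components $E_i(x)=\sum_j\phi_{ij}(x(t_j))$, with finitely many points $t_j\in\Omega$ and continuous functions $\phi_{ij}$. If $r$ is exceptional, assume that $E_i(x)=x(t_i)$. Then, for each $\tau>0$, there is a Leray-Schauder mapping in $X_r$ with $2k+2$ centers such that $\pi(x)=\pi(y)$ implies $|E(x)-E(y)|\leq\tau$ for $x,y\in\K$. In particular, $\lambda_{2k+2}(r,p)\leq\Delta_p(E)$.
\end{proposition}

\begin{proof}
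We first show that each $E_i$ is a uniform limit on $\K$ of continuous functions of two distances. For $r=\infty$, let $\psi(t)=\max\{0,1-|t-t_i|\}$. By equicontinuity, $\|x+a\psi\|_\infty-a\to x(t_i)$ uniformly on $\K$ as $a\to\infty$.

For $r<\infty$, let $\mathcal S$ be the span of the functions $v\mapsto|v-u|^r-|v-u'|^r$, with $u,u'\in\R$. If $r$ is even, finite differences of orders $r-1$ and $r$ in $u$ show that $\mathcal S$ contains $v\mapsto v$. If $r$ is not even, $\mathcal S$ is dense in $C([-B,B])$. Indeed, if a measure $\nu$ on $[-B,B]$ annihilates $\mathcal S$, then $|\cdot|^r*\nu$ is constant. Away from the origin, the Fourier transform of $|\cdot|^r$ equals $-2\Gamma(r+1)\sin(\pi r/2)|\xi|^{-r-1}\neq0$. So $\hat\nu$ vanishes there, and $\nu=0$.

For fixed $i$ we may therefore assume that
\[
\phi_{ij}(v)=\sum_lw_{jl}\big(|v-u_{jl}^+|^r-|v-u_{jl}^-|^r\big),\qquad w_{jl}>0.
\]
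Choose disjoint sets $S_{jl}\subset\Omega$ of measure $\eta w_{jl}$ which shrink to $t_j$ as $\eta\to0$. Let $g^\pm$ equal $u_{jl}^\pm$ on $S_{jl}$ and zero elsewhere. By equicontinuity, $\eta^{-1}(\|x-g^+\|_r^r-\|x-g^-\|_r^r)\to E_i(x)$ uniformly on $\K$.

We obtain $2k$ centers and a number $\tau'>0$ such that $|E(x)-E(y)|\leq\tau$ whenever the distances from $x$ and $y$ to each center differ by at most $\tau'$. Two more centers undo the normalization in $\pi$. Let $\psi_0$ be a positive continuous function with a unique maximum point. The norm of $X_r$ is G\^ateaux differentiable at $\psi_0$ for every $r$. Hence
\[
S(x)=\|x-a\psi_0\|_r+\|x+a\psi_0\|_r
\]
satisfies $S(x)-2a\|\psi_0\|_r\to0$ as $a\to\infty$. The convergence is uniform on $\K$, since $S$ is $2$-Lipschitz. Fix $a$ such that $S$ oscillates by at most $\tau'$ on $\K$, and add the centers $\pm a\psi_0$. Take $R$ larger than $S$ and all the distances on $\K$.

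If $\pi(x)=\pi(y)$, then $\mu(y)=\vartheta\mu(x)$ for some $\vartheta>0$. Adding the last two coordinates gives $2R-S(y)=\vartheta(2R-S(x))$, so $|\vartheta-1|\leq\tau'/R$. Thus $|\mu_i(x)-\mu_i(y)|\leq\tau'$ for all $i$, as required. The last claim follows from \eqref{eq:compact}.
\end{proof}

\begin{remark}
The proposition, applied to point values, gives the upper bound in Theorem~\ref{thm:main}(iii). Together with Lemma~\ref{lem:decoder}, it also answers the question of \cite[Section~3]{Z} in the sense of uniform approximation on $\K$. For every $r$, the branch functionals of a DeepONet with $k$ sensors are limits of networks composed with Leray-Schauder mappings with $2k+2$ centers.
\end{remark}

We now construct the encoder for (i) and (ii). Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $|x|_Q$ be the top order $W^{s,q}$ seminorm on a cube $Q$. For $x\in\K$ and non-overlapping cubes, $\sum_Q|x|_Q^q\leq1$. We use two results of Birman and Solomjak \cite{BS}:
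\begin{align}
&\operatorname{dist}_{C(Q)}(x,\mathcal P)\leq C|Q|^\beta|x|_Q,\label{eq:local}\\
&\K\text{ is covered by $2^k$ balls of $C(\Omega)$ of radius }C_0k^{-\sigma}\quad(k\geq1).\label{eq:entropy}
\end{align}

Let $m$ be a power of $2^d$, and put $\epsilon=m^{-\sigma}$ and $M=m^{1+\sigma}$. For $l\geq0$, \emph{generation $l$} is the partition of $\Omega$ into $m_l=2^{dl}m$ equal cubes. Put $h_l=m_l/M=2^{dl}\epsilon$. A cube $Q$ of generation $l$ is \emph{flat} for $x$ if $\operatorname{dist}_{C(Q)}(x,\mathcal P)\leq h_l$. With $\theta(v)=\max\{-1,\min\{1,v\}\}$, we associate to each point $(t,u)\in\Omega\times\R$ the soft comparison
\[
F_{t,u}(x)=\theta\big((x(t)-u)/\epsilon\big).
\]
The point \emph{separates} $x$ and $y$ if $|F_{t,u}(x)-F_{t,u}(y)|=2$.

\begin{lemma}\label{lem:cloud}
There are a constant $C_1$ and, for each $m$, a set $\Sigma\subset\Omega\times[-B,B]$ of at most $C_1M$ points with the following properties.
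\begin{itemize}
\item[(a)] $\K$ is a union of $2^m$ sets, on each of which at most $C_1m$ of the functions $F_{t,u}$, $(t,u)\in\Sigma$, are nonconstant.
\item[(b)] Suppose that no point of $\Sigma$ separates $x,y\in\K$. Let $l\geq0$ and $1\leq k\leq m_l$. Then fewer than $k$ cubes of generation $l$ are flat for both $x$ and $y$ and satisfy $\|x-y\|_{C(Q)}>C_1h_l\log(em_l/k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma$ be a Poisson process of intensity $M$ on $\Omega\times[-B,B]$. We show that each of the three requirements fails with probability at most $1/4$ if $C_1$ is large. For the cardinality this is Markov's inequality.

For (a), use \eqref{eq:entropy} with $k=m$. On the ball with center $z$, the function $F_{t,u}$ is constant unless $|u-z(t)|<(C_0+1)\epsilon$. The number of such points is Poisson with mean at most $2(C_0+1)m$. It exceeds $C_1m$ with probability at most $\exp(4(C_0+1)m-C_1m)$, and we take a union bound over the $2^m$ balls.

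For (b), fix $l$ and $k$, and put $T=C_1\log(em_l/k)$. There are at most $(em_l/k)^k$ sets of $k$ cubes $Q_1,\dots,Q_k$. Suppose that they are flat for $x$, and that $x$ lies in the ball of \eqref{eq:entropy} with center $z$. The polynomial approximating $x$ on $Q_i$ is within $C_0k^{-\sigma}+h_l$ of $z$ there. Since $k^{-\sigma}/h_l\leq(m_l/k)^\sigma$, the set of all such polynomials has an $h_l$-net in $C(Q_i)$ with at most $(em_l/k)^C$ elements. We do the same for $y$. This gives a deterministic family of at most $\exp(Ck\log(em_l/k))$ configurations $(Q_i,P_i,P_i')_{i\leq k}$. Every violation of (b) has a configuration with
\[
\|x-P_i\|_{C(Q_i)}\leq2h_l,\quad\|y-P_i'\|_{C(Q_i)}\leq2h_l,\quad\|P_i-P_i'\|_{C(Q_i)}\geq(T-4)h_l .
\]

The $k$ regions
\[
\{(t,u): t\in Q_i,\ \min(P_i,P_i')(t)+3h_l<u<\max(P_i,P_i')(t)-3h_l\}
\]
then lie in $\Omega\times[-B,B]$ and consist of separating points, so they miss $\Sigma$. By equivalence of norms on $\mathcal P$, the modulus of a polynomial is at least half its maximum on a fixed proportion of any cube. For $T\geq32$, each region therefore has volume at least $cTh_l/m_l=cT/M$. A configuration whose regions lie in $\Omega\times[-B,B]$ and have such volumes misses $\Sigma$ with probability at most $e^{-ckT}$. For large $C_1$, the probability of a violation with the given $l,k$ is thus at most $\exp(-4k\log(em_l/k))\leq(em_l)^{-4}$. The sum over $k$ and $l$ is less than $1/4$.
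\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(i) and (ii)]
Let $F=(F_{t,u})_{(t,u)\in\Sigma}$. By (a), the set $F(\K)-F(\K)$ lies in a union of $4^m$ linear subspaces of dimension at most $2C_1m+1$. We compress it as in \cite{BD}. The smallest singular value of an $m'\times k$ standard Gaussian matrix is at least $\sqrt{m'}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ \cite{DS}. By a union bound, there is a matrix $A$ with $m'\leq Cm$ rows such that $|Av|\geq|v|$ on all these subspaces. By Markov's inequality we can also require $\sum_{i,j}|A_{ij}|\leq CmM$. The map $E=AF$ has the form required in Proposition~\ref{prop:imitate}.

Suppose that $x,y\in\K$ and $|E(x)-E(y)|<2$. Then no point of $\Sigma$ separates them. Starting from generation $0$, subdivide each cube until it is flat for both $x$ and $y$. By \eqref{eq:local}, the number of subdivided cubes of generation $l$ is at most
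\[
C(m_l^{-\beta}/h_l)^q=Cm2^{-dl(p_*-1)}.
\]
So the final partition has at most $k_l=\min\{m_l,Cm2^{-dl(p_*-1)}\}$ cubes of generation $l$. Only generations with $2^{dl}\leq Cm^{1/(p_*-1)}$ occur. For $p<\infty$, order the cubes of each generation by the size of $\|x-y\|_{C(Q)}$. Property (b) gives
\[
\|x-y\|_p^p\leq C\sum_l\frac{h_l^p}{m_l}\sum_{k\leq k_l}\log^p\frac{em_l}{k}
\leq C\sum_l\frac{h_l^p}{m_l}k_l(1+l)^p
\leq C\epsilon^p\sum_l2^{dl(p-p_*)}(1+l)^p .
\]
If $p<p_*$ the last sum is bounded, and $\|x-y\|_p\leq Cm^{-\sigma}$. If $p\geq p_*$, the bound on $l$ gives
\[
\|x-y\|_p\leq Cm^{-\sigma+\frac{1-p_*/p}{p_*-1}}(\log 2m)^2=Cm^{-\gamma p_*/(p_*-1)}(\log 2m)^2 .
\]
For $p=\infty$ the same bound follows from (b) with $k=1$. These are bounds for $\Delta_p(E)$, and Proposition~\ref{prop:imitate} with $m$ proportional to $n$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

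It remains to prove the lower bound in Theorem~\ref{thm:main}(iii). Since $\pi$ is a function of the distances to the centers, it suffices to find two distant elements of $\K$ for which these distances agree. By monotonicity we may assume that $n$ is large. All terms $o(1)$ refer to $n\to\infty$ and are uniform in the centers.

Both cases use the same tree of cubes. The \emph{core} $Q^\circ$ of a cube $Q$ is the concentric cube of half the side. Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on $Q^\circ$. For $N=2^{db}$, define integers $b=b_0>\dots>b_L=0$, starting from the last, by
\[
b_l=\min\{b,\ b_{l+1}+1+\lfloor\beta qb_{l+1}\rfloor\}.
\]
Then $L\leq C\log\log N$. We can therefore fix $N$ with
\begin{equation}\label{eq:N}
n(\log N)^{5L}\leq N\leq ne^{C(\log\log n)^2}.
\end{equation}
Let $\cQ_0=\{\Omega\}$. We obtain $\cQ_{l+1}$ by cutting the core of each $Q\in\cQ_l$ into $n_l=2^{d(b_l-b_{l+1})}$ equal cubes. These are the \emph{children} of $Q$, written $Q'\prec Q$. The $N$ cubes of $\cQ_L$ are the \emph{leaves}, and their volume is $v=2^{-dL}/N$. The other cubes are \emph{inner}.

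Fix an integer $s'>\lceil s\rceil+d/2$ and let $H=H_0^{s'}(\Omega)$. After multiplying its Hilbert norm by a constant, we have $\|fg\|\leq\|f\|\|g\|$ and $\|f\|_\infty\leq\|f\|$. For a leaf $Q$, let $H_Q$ be the copy of $H$ on $Q^\circ$, with the transported norm. Let $\psi_Q\in H_Q$ be the copy of a fixed unit vector, so that $\|\psi_Q\|_p\geq cv^{1/p}$. The Hilbert sum $\cH=\bigoplus_{Q\in\cQ_L}H_Q$ is an algebra of continuous functions on $\Omega$. We write $f_Q$ for the components of $f\in\cH$, and $\cH_{\mathcal B}$ for the sum over a set $\mathcal B$ of leaves.

Consider a sum of rescaled functions $w_Q\in H$, placed on non-overlapping cubes of a common volume $v'$. Its $W^{s,q}$ norm is at most $C(v')^{-\beta}(\sum\|w_Q\|^q)^{1/q}$. This follows by scaling for integer orders, and then by the interpolation inequality between $L^q$ and $W^{\lceil s\rceil,q}$. Cubes of $\cQ_{l+1}$ have volume at least $2^{db_{l+1}}v$, and $n_l^{1/q}\leq C2^{db_{l+1}\beta}$. Hence, if all $|\zeta_{Q'}|\leq1$,
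\begin{equation}\label{eq:cost}
\Big\|\sum_{Q\in\cQ_l}\alpha_Q\sum_{Q'\prec Q}\zeta_{Q'}\chi_{Q'}\Big\|_{W^{s,q}}\leq Cv^{-\beta}\Big(\sum_{Q\in\cQ_l}|\alpha_Q|^q\Big)^{1/q}.
\end{equation}
This is the purpose of the tree: shifting all the children of a cube costs no more than one spike of the same height on a leaf. Since $q\geq2$, we also have
\begin{equation}\label{eq:costH}
\|f\|_{W^{s,q}}\leq Cv^{-\beta}\|f\|\qquad(f\in\cH).
\end{equation}

We begin with the uniform norm. The use of Laplace noise below is borrowed from the noisy maximum mechanism of differential privacy \cite{DR}.

\begin{theorem}\label{thm:sup}
For any $g_1,\dots,g_n\in C(\Omega)$ there are $x,y\in\K$ with $\|x-g_i\|_\infty=\|y-g_i\|_\infty$ for all $i$, and $\|x-y\|_p\geq cn^{-\gamma}e^{-C(\log\log n)^2}$.
\end{theorem}

\begin{proof}
Let $M_1,\dots,M_{2n}$ be the functionals $x\mapsto\max_\Omega\pm(x-g_i)$. Put $T=\log(4N)$ and $a_l=a(T+1)^{L-l}$, with $a>0$ to be fixed. We construct functions $y_l$, cubes $Q_l\in\cQ_l$ and index sets $I_l$ with the following property. If $i\notin I_l$, then $M_i(y_l+w)=M_i(y_l)$ for every continuous $w$ which vanishes outside $Q_l^\circ$ and has $\|w\|_\infty\leq a_l$. We start with $y_0=0$ and $I_0=\{1,\dots,2n\}$.

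Set $y_{l+1}=y_l+a_{l+1}\sum_{Q\prec Q_l}\zeta_Q\chi_Q$, where the $\zeta_Q$ are independent with density $e^{-|u|}/2$. Let $M_{i,Q}$ be the maximum defining $M_i(y_{l+1})$, restricted to $Q^\circ$. It equals a constant plus or minus $a_{l+1}\zeta_Q$. For $i\in I_l$, call $(i,Q)$ \emph{exposed} if $M_{i,Q}+a_{l+1}\geq M_{i,Q'}$ for all the other children $Q'$.

We have $\Pr(\zeta_Q\geq u-1)\leq e\Pr(\zeta_Q>u)$ for all $u$. So, conditioning on the other variables, the probability that $(i,Q)$ is exposed is at most $e$ times the probability that $M_{i,Q}$ is strictly the largest. The expected number of exposed pairs is therefore at most $e|I_l|$. With positive probability there are at most $6|I_l|$ of them and all $|\zeta_Q|\leq T$.

Fix such an outcome. Choose a child $Q_{l+1}$ for which the set $I_{l+1}$ of exposed indices has at most $6|I_l|/n_l$ elements. The required property holds for $i\in I_l\setminus I_{l+1}$, because the perturbed values on $Q_{l+1}^\circ$ stay below the maximum on another core. It holds for $i\notin I_l$ because $(T+1)a_{l+1}=a_l$.

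By \eqref{eq:N}, $|I_L|\leq2n6^L/N<1$. Thus $y=y_L$ and $x=y_L+a\psi_{Q_L}$ give the same value to every $M_i$. By \eqref{eq:cost} and \eqref{eq:costH}, both lie in $\K$ if $a=cv^\beta/(L(T+1)^L)$. Finally, $\|x-y\|_p\geq cav^{1/p}$, which gives the claim by \eqref{eq:N}.
\end{proof}

If $r$ is even, then $\|x-g\|_r^r=\sum_j\binom rj\int(-g)^{r-j}x^j$. So $n$ distances are determined by the values of $rn$ bounded linear functionals on $x,x^2,\dots,x^r$. The next result therefore completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:poly}
Let $D\geq1$, and let $\Lambda:C(\Omega)\to\R^n$ be bounded and linear. There are $x_1,x_2\in\K$ with $\Lambda(x_1^j)=\Lambda(x_2^j)$ for $j=1,\dots,D$, and $\|x_1-x_2\|_p\geq cn^{-\gamma}e^{-C(\log\log n)^2}$.
\end{theorem}

We need three lemmas. Fix an $n$-dimensional subspace $W\subset\cH$ such that $\Lambda$ vanishes on its orthogonal complement, and let $\Pi_W$ be the projection onto $W$. Among the elements of the unit ball of $\cH$ supported on a single leaf, choose $\phi_1,\dots,\phi_n$ maximizing $|\det(\Pi_W\phi_1,\dots,\Pi_W\phi_n)|$. The maximum is attained by weak compactness, and it is positive. Let $\mathcal R$ be the set of at most $n$ leaves used. Cramer's rule, applied to each term of $w=\sum_Q\Pi_Ww_Q$, shows that every $w\in W$ can be written as
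\begin{equation}\label{eq:reserve}
w=\sum_ic_i\Pi_W\phi_i,\qquad\sum_i|c_i|\leq N^2\|w\|.
\end{equation}
The leaves of $\mathcal R$ are kept in reserve. The first lemma uses them to remove any sufficiently small discrepancy exactly.

\begin{lemma}\label{lem:exact}
There is a constant $C_2$ with the following property. Let $y$ be equal to a constant $y_Q\in[-N,N]$ on the core of each $Q\in\mathcal R$. Let $e_1,\dots,e_D\in W$ have norms at most $N^{-C_2}$. Then there are $|\tau|\leq1/N$ and $f',f''$ in the unit ball of $\cH_{\mathcal R}$ such that
\[
\Pi_W\big[(y+\tau+f')^j-(y+\tau+f'')^j\big]=e_j\qquad(j=1,\dots,D).
\]
\end{lemma}

\begin{proof}
Let $V$ be the span of the $\phi_i$, and let $\mathbb B$ be the closed Euclidean unit ball of $\R\times V$. Consider the polynomial map
\[
\Phi(t,f)=\big(\Pi_W[(y+t/N+f)^j-(y+t/N)^j]\big)_{j=1}^D\in W^D ,
\]
and write $\Phi'$ for its derivative in $f$. Let $\mathcal C$ be the convex hull of the vectors $\Phi'(z)f$, with $z\in\mathbb B$, $f\in V$ and $\|f\|\leq1$. If $\phi_i$ is supported on $Q$, then
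\[
\Phi'(t,0)\phi_i=\big(j(y_Q+t/N)^{j-1}\Pi_W\phi_i\big)_{j=1}^D .
\]
Take $t=1/D,2/D,\dots,1$ and invert the Vandermonde matrix. Together with \eqref{eq:reserve}, this shows that $\mathcal C$ contains the ball of radius $N^{-C}$ about $0$ in $W^D$.

Put $k=nD$. Choose $z_0\in\mathbb B$ and $f_1,\dots,f_k$ in the unit ball of $V$ which jointly maximize $|J(z_0)|$, where $J(z)=\det(\Phi'(z)f_1,\dots,\Phi'(z)f_k)$. The maximum is positive, and $J$ is a polynomial of degree at most $kD$. The Markov inequality for Euclidean balls \cite{Kellogg} gives $|\nabla J|\leq(kD)^2|J(z_0)|$ on $\mathbb B$.

Let $\eta=(2kD)^{-2}$, and let $\mathbb B'\subset\mathbb B$ be the ball of radius $\eta$ about $(1-\eta)z_0$. Then $|J|\geq|J(z_0)|/2$ on $\mathbb B'$. By maximality and Cramer's rule, for $z\in\mathbb B'$ every element of $\mathcal C$ has coordinates of modulus at most $2$ in the basis $(\Phi'(z)f_i)_i$.

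If $C_2$ is large, $\mathbf e=(e_j)_j$ belongs to $\frac{\eta}{3k}\mathcal C$. Let $c_i(z)$ be its coordinates in this basis. The smooth equation $\dot z=(0,\sum_ic_i(z)f_i)$ has speed at most $2\eta/3$ in $\mathbb B'$. Its solution starting at the center stays in $\mathbb B'$ up to time $1$. Along this solution the first coordinate $t$ is constant, and $\Phi$ has time derivative $\mathbf e$. The initial and final points give $f''$ and $f'$, with $\tau=t/N$.
\end{proof}

Next we decompose the measurements into pieces, each supported in one cube and spread over its children. This is a multiscale relative of the reduction of leverage scores in \cite{CLMMPS}. To keep the decomposition from degenerating, we add slack variables. Attach to each inner cube $Q$ the space $Z_Q=L^2([-1,1],d\omega/2;\ell^2)$, and put
\[
\tilde\cH=\cH\oplus\bigoplus_{Q\text{ inner}}Z_Q .
\]
Let $\one_Q$ be the projection onto the summands attached to $Q$ and its descendants. Call a vector \emph{plain} if all its components in the spaces $Z_Q$ are constant in $\omega$. We set
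\[
\delta=(\log N)^{-2},\qquad\rho=N^{-C_2-D}.
\]
Fix an orthonormal basis $w_1,\dots,w_n$ of $W$ and orthonormal plain vectors $z_1,\dots,z_n\in Z_\Omega$.

\begin{lemma}\label{lem:spread}
There are a set of leaves $\mathcal B\supset\mathcal R$ and, for each inner cube $Q$, a space $U_Q\subset\one_Q\tilde\cH$ of plain vectors, such that
\begin{itemize}
\item[(a)] the spaces $U_Q$ and $\cH_{\mathcal B}$ are mutually orthogonal, and their sum contains all $w_i+\rho z_i$;
\item[(b)] $\|\one_{Q'}u\|^2\leq\delta\|u\|^2$ for $u\in U_Q$ and $Q'\prec Q$;
\item[(c)] $|\mathcal B|+\sum_Q\dim U_Q\leq3N/\log N$.
\end{itemize}
\end{lemma}

\begin{proof}
We maintain the set $\mathcal B$ and, for each inner cube $Q$, a list of plain vectors in $\one_Q\tilde\cH$. Initially $\mathcal B=\mathcal R$, the list of $\Omega$ consists of the vectors $w_i+\rho z_i$, and the other lists are empty. Let $G_Q$ be spanned by the lists of the strict descendants of $Q$ and by the spaces $H_{Q''}$ with $Q''\in\mathcal B$ below $Q$. Project the list of $Q$ onto $G_Q^\perp$. Let $U_Q$ be the span of the projected vectors, and let $\Gamma_Q$ be their Gram determinant. Induction from the leaves shows that $G_Q$ is the orthogonal sum of these spaces $H_{Q''}$ and of the spaces $U_{Q'}$ of the strict descendants. So (a) holds at all times.

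Suppose that (b) fails for a unit vector $u\in U_Q$ and a child $Q'$. Put $w=\one_{Q'}u/\|\one_{Q'}u\|$. Since $\one_{Q'}$ preserves $G_Q$, we have $w\perp G_Q$, and $\langle u,w\rangle^2>\delta$. If $Q'$ is a leaf, add it to $\mathcal B$. Otherwise append $w+\rho z$ to the list of $Q'$, where $z\in Z_{Q'}$ is a plain unit vector orthogonal to all vectors listed so far. We call this a \emph{step at $Q$}.

In both cases $G_Q$ gains a unit vector $w'$ which is orthogonal to the old $G_Q$ and satisfies $\langle u,w'\rangle^2>\delta/2$. Projecting a basis of $U_Q$ onto the complement of $w'$ multiplies its Gram determinant by $1-\|\Pi_{U_Q}w'\|^2$. Hence a step at $Q$ multiplies $\Gamma_Q$ by at most $1-\delta/2$. No enlargement of $G_Q$ increases $\Gamma_Q$. Appending a vector to the list of $Q$ multiplies $\Gamma_Q$ by at most $2$.

On the other hand, each vector in the list of $Q$ has inner product $\rho$ with a unit vector $z\in Z_Q$ which is orthogonal to the earlier vectors. This $z$ is orthogonal to $G_Q$ at all times. So $\Gamma_Q\geq\rho^{2k_Q}$, where $k_Q$ is the length of the list. It follows that the number of steps at $Q$ never exceeds $\Theta k_Q$, where
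\[
\Theta=2\delta^{-1}\log(2\rho^{-2})\leq(\log N)^4 .
\]
By induction, the lists of level $l$ have total length at most $n\Theta^l$, and $|\mathcal B|\leq n+n\Theta^L$. The process therefore stops, and then (b) holds. The quantity in (c) is at most $3n\Theta^L$, and we conclude by \eqref{eq:N}.
\end{proof}

The third lemma chooses the shape of the background. Given a number $\zeta_Q\in[-1,1]$ for each $Q\neq\Omega$, define self-adjoint operators $S_l$ on $\tilde\cH$, for $0\leq l<L$, as follows. On $\one_Q\tilde\cH$ with $Q\in\cQ_{l+1}$, the operator $S_l$ is the scalar $\zeta_Q$. On $Z_Q$ with $Q\in\cQ_l$, it is multiplication by $\omega$. On the remaining summands it is zero.

Let $\Pi_l$ be the projection onto $U_l=\bigoplus_{Q\in\cQ_l}U_Q$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{D-1}$ be the orthonormal polynomials for $d\omega/2$. Define
\[
A_0:\tilde\cH\longrightarrow\mathcal U=\bigoplus_{l<L}U_l^D,\qquad A_0F=\big(\Pi_l\varphi_j(S_l)F\big)_{l<L,\ j<D}.
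\]

\begin{lemma}\label{lem:random}
The numbers $\zeta_Q$ can be chosen so that $\|A_0A_0^*-I\|\leq1/4$.
\end{lemma}

\begin{proof}
Take them independent and uniform on $[-1,1]$. Up to adjoints, the blocks of $A_0A_0^*-I$ are
\[
\Pi_l\big(\varphi_i(S_l)\varphi_j(S_k)-\delta_{lk}\delta_{ij}\big)\Pi_k,\qquad l\leq k,
\]
where $\delta_{lk}$ and $\delta_{ij}$ are Kronecker symbols. If $l<k$, then $\varphi_i(S_l)$ is a scalar on $\one_Q\tilde\cH$ for each $Q\in\cQ_k$. It therefore preserves $U_k$, which is orthogonal to $U_l$. So the block vanishes when $l<k$ and $j=0$.

In all other cases, the summands $Z_Q$ with $Q\in\cQ_k$ contribute nothing to the block, because the vectors are plain and the multiplier has mean zero in $\omega$. The block thus equals
\[
\sum_{Q\in\cQ_{k+1}}\xi_QM_Q,\qquad M_Q=\Pi_l\one_Q\Pi_k .
\]
Conditionally on the variables of the earlier levels, the scalars $\xi_Q$ are independent, centered and bounded by $C$. Lemma~\ref{lem:spread}(b) gives $\|\one_Q\Pi_l\one_Q\|\leq\delta$ and $\|\one_Q\Pi_k\one_Q\|\leq\delta$ for $Q\in\cQ_{k+1}$. Hence $\sum M_QM_Q^*$ and $\sum M_Q^*M_Q$ have norms at most $\delta$.

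Symmetrization and the matrix Khintchine inequality \cite[Theorem~4.1.1]{Tropp} give, for matrices of size at most $N$,
\[
\mathbb E\Big\|\sum\xi_QM_Q\Big\|\leq C\sqrt{\log N}\,\max\Big\{\Big\|\sum M_QM_Q^*\Big\|,\Big\|\sum M_Q^*M_Q\Big\|\Big\}^{1/2}.
\]
Summing over the blocks, we find $\mathbb E\|A_0A_0^*-I\|\leq CL^2\sqrt{\delta\log N}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix the $\zeta_Q$ as in Lemma~\ref{lem:random}, and put $\kappa=1/\log N$. We first associate a background to every perturbation. Let $F\in\tilde\cH$ have norm at most $2$, and let $f$ be its component in $\cH$. For $Q\in\cQ_l$ with $l<L$, put
\[
\alpha_Q=\kappa^{l-L}\max\Big\{N^{-1},\ \max_{Q''\in\cQ_L,\,Q''\subset Q}\|f_{Q''}\|\Big\}.
\]
Define a function and an operator by
\[
y=\sum_{l<L}\sum_{Q\in\cQ_l}\alpha_Q\sum_{Q'\prec Q}\zeta_{Q'}\chi_{Q'},\qquad
Y=\sum_{l<L}\sum_{Q\in\cQ_l}\alpha_Q\one_QS_l .
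\]
The function $y$ is constant on the core of each leaf, and $Y$ acts on $\cH$ as multiplication by $y$. Let $M_f$ be multiplication by $f$ on $\cH$, and zero on the spaces $Z_Q$. For a polynomial $\varphi$, set
\[
\Xi(\varphi)=\int_0^1\varphi(Y+tM_f)\,dt .
\]
This operator preserves every summand of $\tilde\cH$ and is linear in $\varphi$. For $\varphi(\omega)=j\omega^{j-1}$, the component of $\Xi(\varphi)F$ in $\cH$ is $(y+f)^j-y^j$.

Fix an inner cube $Q\in\cQ_l$ and restrict to $\one_Q\tilde\cH$. The terms of $Y$ of level less than $l$ add up to a scalar $c_Q$. Those of a level $k>l$ have norm at most $\kappa^{k-l}\alpha_Q$, and $M_f$ has norm at most $\kappa^{L-l}\alpha_Q$. So $(Y+tM_f-c_Q)/\alpha_Q$ is within $2\kappa$ of $S_l$ on this subspace. With $\varphi_{Q,j}(\omega)=\varphi_j((\omega-c_Q)/\alpha_Q)$, it follows that the operator
\[
A_F=\Big(\Pi_l\sum_{Q\in\cQ_l}\one_Q\,\Xi(\varphi_{Q,j})\Big)_{l<L,\ j<D}
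\]
satisfies $\|A_F-A_0\|\leq C\kappa\sqrt L=o(1)$. It depends continuously on $F$.

We now solve $A_FF=0$. The vectors $\psi_Q$ are orthonormal, so by Lemmas~\ref{lem:spread}(c) and~\ref{lem:random},
\[
\sum_{Q\in\cQ_L}\|A_0\psi_Q\|^2\leq\operatorname{tr}A_0A_0^*=o(N).
\]
Hence there is a leaf $Q_*\notin\mathcal B$ such that $\psi=\psi_{Q_*}$ has $\|A_0\psi\|=o(1)$. For $\xi$ in the ball of radius $1/2$ of the finite dimensional space $\mathcal U$, put $F(\xi)=\psi+A_0^*\xi$. Then $\|F(\xi)\|\leq2$ and $\|A_{F(\xi)}A_0^*-I\|\leq1/2$. The map
\[
\xi\longmapsto-\big(A_{F(\xi)}A_0^*\big)^{-1}A_{F(\xi)}\psi
\]
is therefore continuous, and its values have norm $o(1)$. By Brouwer's theorem it has a fixed point. The corresponding vector $F$ satisfies
\[
A_FF=0,\qquad\|F-\psi\|=o(1),\qquad F\perp\cH_{\mathcal B}.
\]

For each $Q$, the $\varphi_{Q,j}$ form a basis of the polynomials of degree less than $D$. So for every such polynomial $\varphi$, the vector $\Xi(\varphi)F$ is orthogonal to all the spaces $U_Q$. It is also orthogonal to $\cH_{\mathcal B}$, and hence to all $w_i+\rho z_i$ by Lemma~\ref{lem:spread}(a). Take $\varphi(\omega)=j\omega^{j-1}$. Since $\|Y+tM_f\|\leq C\kappa^{-L}\leq N$, we obtain
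\[
\big\|\Pi_W[(y+f)^j-y^j]\big\|\leq\rho\|\Xi(\varphi)F\|\leq\rho N^D=N^{-C_2}\qquad(j=1,\dots,D).
\]

Apply Lemma~\ref{lem:exact} with $e_j=-\Pi_W[(y+f)^j-y^j]$. With $\chi=\sum_{Q\in\mathcal R}\chi_Q$, put
\[
x_1=y+f+\tau\chi+f',\qquad x_2=y+\tau\chi+f'' .
\]
Since $f$ vanishes on the leaves of $\mathcal R$,
\[
x_1^j-x_2^j=\big[(y+f)^j-y^j\big]+\big[(y+\tau+f')^j-(y+\tau+f'')^j\big].
\]
This function lies in $\cH$ and is orthogonal to $W$. Therefore $\Lambda(x_1^j)=\Lambda(x_2^j)$ for $j=1,\dots,D$.

It remains to compare norms. Since $q\geq2$ and $\|f\|\leq2$, we have $\sum_{Q\in\cQ_l}\alpha_Q^q\leq C\kappa^{-Lq}$ for every $l$. By \eqref{eq:cost}, \eqref{eq:costH} and $|\tau|\leq1/N$, both $x_1$ and $x_2$ have $W^{s,q}$ norm at most $CL\kappa^{-L}v^{-\beta}$. On $Q_*^\circ$ their difference is $f$, which is uniformly within $o(1)$ of $\psi$. Thus $\|x_1-x_2\|_p\geq cv^{1/p}$. Dividing both functions by $CL\kappa^{-L}v^{-\beta}$ preserves the equations and puts them in $\K$. Their distance becomes at least $c\kappa^Lv^\gamma/L$, and \eqref{eq:N} gives the claim.
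\end{proof}

\begin{remark}
The same dichotomy holds for averaging encoders $x\mapsto\int_\Omega\phi(t,x(t))\,dt\in\R^n$, of the kind used in \cite{LLS}. Continuous functions $\phi$ achieve the upper bounds of Theorem~\ref{thm:main}(i) and (ii), since they include $L^1$ distances to continuous centers. By Theorem~\ref{thm:poly}, functions $\phi$ that are polynomials of fixed degree in the second variable cannot improve the linear exponent.
\end{remark}

\section{Algorithm}\label{sec:algo}

For the $L^1$ distance the density argument in Proposition~\ref{prop:imitate} is unnecessary, because
\begin{equation}\label{eq:ramp}
2\epsilon\,\theta\big((v-u)/\epsilon\big)=|v-u+\epsilon|-|v-u-\epsilon| .
\end{equation}
This leads to the explicit centers of Algorithm~\ref{algo}. They are uniformly bounded step functions, and they do not depend on $p$ or on the operator to be learned.

\begin{algorithm}[h]
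\caption{Centers of a Leray-Schauder mapping in $L^1$.}\label{algo}
\begin{algorithmic}[1]
\Require{A power $m$ of $2^d$ and a small number $\eta>0$}
\Ensure{$n=2m'+2\leq Cm$ centers and a radius}
\State{Draw Poisson points $(t_j,u_j)$ of intensity $m^{1+\sigma}$ in $\Omega\times[-B,B]$}
\State{Draw a Gaussian matrix $A$ with $m'$ rows and one column for each point}
\State{For each $i$, choose disjoint sets $S_{ij}$ of measure $\eta|A_{ij}|$, within distance $C(\eta\sum_j|A_{ij}|)^{1/d}$ of $t_j$}
\State{Set $g_i^\pm=u_j\mp m^{-\sigma}\operatorname{sign}A_{ij}$ on $S_{ij}$, and $g_i^\pm=0$ elsewhere}
\State{Add the constant centers $B$ and $-B$, and set $R=2B+2$}
\end{algorithmic}
\end{algorithm}

The definition of $\lambda_n$ assumes exact coordinates. For these centers, $O(\log n)$ bits per coordinate are enough.

\begin{proposition}
Let the points and the matrix have the properties used in Section~\ref{sec:construction}. There are constants $C_3,C_4$ such that, for large $m$ and $\eta=m^{-C_3}$, the following holds. If $x,y\in\K$ and $|\pi(x)-\pi(y)|\leq m^{-C_4}$, then $\|x-y\|_p$ satisfies the upper bounds of Theorem~\ref{thm:main}(i) and (ii).
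\end{proposition}

\begin{proof}
By \eqref{eq:ramp},
\[
\frac{\|x-g_i^+\|_1-\|x-g_i^-\|_1}{2\epsilon\eta}=\sum_j\frac{A_{ij}}{|S_{ij}|}\int_{S_{ij}}\theta\Big(\frac{x(t)-u_j}{\epsilon}\Big)dt .
\]
The set $\K$ is bounded in a H\"older space, while $\epsilon^{-1}$ and $\sum_{i,j}|A_{ij}|$ are bounded by powers of $m$. So for large $C_3$ the vector of these numbers is within $1/4$ of $E(x)=AF(x)$, uniformly on $\K$.

The distances from $x$ to the two constant centers add up to $2B$. Therefore
\[
\mu_i=(2R-2B)\frac{\pi_i}{\pi_{n-1}+\pi_n},\qquad\pi_{n-1}+\pi_n\geq\frac1n .
\]
Thus the distances are Lipschitz functions of $\pi$ on $\pi(\K)$, with constant polynomial in $m$. For large $C_4$ the hypothesis gives $|E(x)-E(y)|<2$, which is all that was used in Section~\ref{sec:construction}.
\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab} lists the exponents for the unit ball of $H^2([0,1])$, where $p_*=6$. Consider the setting of \cite{Z}, in which one norm is used for both distances and errors. The error then decays like $n^{-2}$ in $L^5$, but only like $n^{-7/4+o(1)}$ in the weaker norm of $L^4$. Even when the error is measured in the uniform norm, $L^1$ distances give a better rate than uniform distances.

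\begin{table}[h]
\caption{Exponent $\alpha$ of the best error $n^{-\alpha+o(1)}$ in $L^p$.}\label{tab}
\centering
\begin{tabular}{l|cccc}
\hline
Encoder & $p=3$ & $p=4$ & $p=5$ & $p=\infty$\\
\hline
Linear, including DeepONet sensors & $11/6$ & $7/4$ & $17/10$ & $3/2$\\
Leray-Schauder, $r=2,4,6,\dots$ or $\infty$ & $11/6$ & $7/4$ & $17/10$ & $3/2$\\
Leray-Schauder, any other $r$ & $2$ & $2$ & $2$ & $\geq9/5$\\
Arbitrary continuous & $2$ & $2$ & $2$ & $2$\\
\hline
\end{tabular}
\end{table}

We have not proved that the exponent in Theorem~\ref{thm:main}(ii) is sharp for $p>p_*$. The change of regime at $p_*$ resembles the passage from the dense to the sparse zone in nonparametric estimation \cite{DJKP}, and we expect it to be real. We also do not know whether the factor $e^{-C(\log\log n)^2}$ in (iii) can be removed. Finally, our results count centers. They do not bound the size of the individual networks or address training. The lower bound (iii) concerns the maps $\mu_i$ defined by a norm, and does not apply to the variant of \cite{Z} in which these maps are arbitrary networks.

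\end{document}
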